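# Memory versus Stability of Null Space Bases and Projected Hessians in Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** In general no continuous formula gives a null space basis for all constraint Jacobians. This paper studies the least number $N_L$ of formulas that suffice when each must be $L$-Lipschitz in the Frobenius norm. Let there be $n$ variables, $m$ constraints and $r=n-m$ degrees of freedom, with $2\le r\le m$ and $L\ge2$. For $L$ below a small multiple of $\sqrt{n/r}$, $\log N_L$ has order $mr/L^2$, up to an additive $O(\log n)$. The best constant attainable with polynomially many formulas is $\min\{n/r,\sqrt{nr}\}$, up to a logarithmic factor. Avoiding bases does not avoid the cost. For $L\ge5$ and small $\varepsilon$, carrying a normalized projected Hessian to the next tangent space with sensitivity $L$ and accuracy $\varepsilon$ takes, in the worst case, order $mr/L^2+r^2\log(1/\varepsilon)$ bits, again up to an additive $O(\log n)$.

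**Key words:** null space basis; projected quasi-Newton method; constrained optimization; lower bound

## 1 Introduction

We consider projected quasi-Newton methods for the problem

$$\min\ f(x)\qquad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$ are smooth. Let $A_k$ be the $n\times m$ matrix of constraint gradients at $x_k$, assumed to have full rank, and let $r=n-m$. These methods keep an $r\times r$ approximation to the reduced Hessian, expressed in an orthonormal basis $Z_k$ of the null space of $A_k^T$. They are most attractive when $r$ is much smaller than $n$. The stored matrix remains useful only if the basis changes little when $A_k$ changes little.

The local analyses of COLEMAN and CONN [2] and of NOCEDAL and OVERTON [3] accordingly assume a smoothly varying basis. COLEMAN and SORENSEN [4] showed that the standard Householder factorization does not supply one, and proposed local remedies. GILL et al. [5] obtained perturbation bounds by updating the previous orthogonal factor. BYRD and SCHNABEL [6] proved that, apart from special dimensions, no basis is continuous on all full rank matrices. Citing this difficulty, QIAN, FU and ZHU [1] dispense with $Z_k$ and keep an $n\times n$ matrix instead.

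Thus one formula is too little, while a stored matrix of full size is enough. We ask how much must be remembered to obtain a given stability. Let $N_L=N_L(n,m)$ be the least number of sets covering the full rank $n\times m$ matrices such that each set carries an orthonormal null space basis $Z(A)$ with

$$\|Z(A)-Z(A')\|_F\le L\max\{\|A^+\|,\|A'^+\|\}\,\|A-A'\|_F \tag{1.2}$$

for all $A,A'$ in that set. The sets and the formulas are otherwise arbitrary. Recording which formula is in use takes $\log_2N_L$ bits.

Let $2\le r\le m$, $L\ge2$ and $\kappa=mr/L^2$. With absolute constants $\gamma,C>0$ we prove the following bounds.

| Range of $L$ | Lower bound for $\log N_L$ | Upper bound for $\log N_L$ |
|---|---|---|
| $L\le\gamma\sqrt{n/r}$ | $\gamma\kappa$ | $C(\kappa+\log n)$ |
| $L\le\gamma n/r$ | $\gamma\sqrt\kappa-C$ | $C(\kappa+\log n)$ |
| $L\ge Cn/r$ | — | $3\log n+C$ |

When $r=o(n)$, a bounded Lipschitz constant therefore costs order $nr$ bits, which is the order of the number of entries of $Z_k$. Corollary 4.6 also gives conditions under which $\log N_L\sim\kappa/2$. Theorem 4.7 shows that a cost of order $\kappa$ applies to every way of storing a projected Hessian, with or without a basis. To our knowledge, the only earlier lower bound for $N_L$ is $N_L\ge2$, which follows from [6].

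The idea that concentration of measure obstructs uniformly continuous equivariant maps is due to GROMOV and MILMAN [7], and we use it for Theorem 4.7. The leading constant $1/2$ and the threshold $n/r$ come from two other arguments: a commutator inequality, and a count of directions in which a basis must wind.

Section 2 describes an algorithm that switches among rotated copies of one formula. Section 3 derives the upper bounds from it, and Section 4 proves the lower bounds.

## 2 Algorithm

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The letters $\gamma$ and $C$ denote positive absolute constants that may change between occurrences. Let

$$\mathcal V=\{Y\in R^{n\times m}:Y^TY=I\},$$

let $\mu$ be its invariant probability measure, and put $P=I-YY^T$. Let $E$ and $F$ consist of the first $m$ and the last $r$ columns of $I_n$.

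Let $\Pi$ be the Frobenius projection onto the convex set $\{M:\|M\|\le1\}$. It is nonexpansive and replaces each singular value $s$ by $\min\{s,1\}$. If $\sigma_{\min}(M)\ge t>0$, then $\Pi(M/t)$ is the polar factor $\operatorname{pol}M=M(M^TM)^{-1/2}$. Hence

$$\|\operatorname{pol}M-\operatorname{pol}M'\|_F\le t^{-1}\|M-M'\|_F\quad\text{if }\ \sigma_{\min}(M),\sigma_{\min}(M')\ge t. \tag{2.1}$$

The matrices $A$ and $\operatorname{pol}A$ have the same range. So $N_L$ is also the least number of sets covering $\mathcal V$, each carrying an orthonormal null space basis with

$$\|Z(Y)-Z(Y')\|_F\le L\|Y-Y'\|_F. \tag{2.2}$$

We use two known formulas. The first gives the basis nearest to $F$:

$$Z=\operatorname{pol}(PF)\qquad\text{on }\ \mathcal C_1(\sigma)=\{Y:\sigma_{\min}(PF)>\sigma\}. \tag{2.3}$$

The second is of block Householder, or Cayley, type (see [8], [9]). With $S=I-Y^TE$ and $T=S^{-1}Y^TF$, it is

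$$Z=F-(Y-E)T\qquad\text{on }\ \mathcal C_2(\tau)=\{Y:\det S\ne0,\ \|T\|<\tau\}. \tag{2.4}$$

**Algorithm**

Given one of these formulas $Z(\cdot)$, its open domain $\mathcal C$, and $R_1,\dots,R_N\in SO(n)$ such that the sets $R_s\mathcal C$ cover $\mathcal V$. Let $\rho_s(Y)$ be the distance from $Y$ to $\mathcal V\setminus R_s\mathcal C$.

Step 0: Choose any index $s$. Set $k=0$.

Step 1: Receive $A_k$ and compute $Y_k=\operatorname{pol}A_k$.

Step 2: If $\rho_s(Y_k)<\frac12\max_j\rho_j(Y_k)$, replace $s$ by an index attaining the maximum.

Step 3: Return $Z_k=R_sZ(R_s^TY_k)$. Set $k\leftarrow k+1$ and go to Step 1.

Only the index $s$ passes between iterations. The list $R_1,\dots,R_N$ is independent of the problem, and we do not count the cost of storing or searching it.

Suppose that $A_k$ tends to a full rank matrix. Then each $\rho_j(Y_k)$ converges and the largest limit is positive. Hence $s$ changes finitely often, and the tail of $\{Y_k\}$ lies, together with its limit, in the domain of one formula.

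## 3 Upper bounds

The following assumption holds for the rest of the paper.

**Assumption 1** $2\le r\le m$ and $L\ge2$. We write $\kappa=mr/L^2$.

We use two standard facts. For $0<\eta\le1$, any subset of the unit ball of a $k$-dimensional normed space contains an $\eta$-net of at most $(3/\eta)^k$ points. For a standard Gaussian $k\times r$ matrix $G$ with $k\ge r$, each of the events

$$\|G\|>\sqrt k+\sqrt r+t,\qquad \sigma_{\min}(G)<\sqrt k-\sqrt r-t \tag{3.1}$$

has probability at most $e^{-t^2/2}$ [10, Theorem II.13].

**Lemma 3.1** Formulas (2.3) and (2.4) give orthonormal null space bases. On their domains they satisfy (2.2) with constants $\sqrt{1+\sigma^{-2}}$ and $(1+\tau)^2$, respectively.

**Proof** For (2.3) only the constant needs proof. Primes denote quantities belonging to $Y'$. Choose an orthogonal $Q$ such that $H=Z^TZ'Q$ is symmetric positive semidefinite, and put $\Delta=Z-Z'Q$. Two subspaces of equal dimension have the same nonzero principal angles $\theta_i$ as their orthogonal complements. Therefore

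$$\|\Delta\|_F^2=2\sum_i(1-\cos\theta_i)\le2m-2\operatorname{tr}Y^TY'=\|Y-Y'\|_F^2.$$

The matrices $F^TZ=(F^TPF)^{1/2}$ and $F^TZ'Q$ have polar factors $I$ and $Q$, and their singular values exceed $\sigma$. By (2.1), $\|I-Q\|_F\le\|\Delta\|_F/\sigma$. Moreover $H\preceq I$, so

$$\langle\Delta,Z'(Q-I)\rangle=\operatorname{tr}\big((H-I)(I-Q^T)\big)\le0.$$

Since $Z-Z'=\Delta+Z'(Q-I)$, the first constant follows.

For (2.4), put $M=ET+F$. The definition of $T$ says that $Y^TM=T$. Hence $Z=M-YT=PM$ and $Z^TZ=M^TM-T^TT=I$. Also $Z^TM=I$, so

$$M^T(YT'+Z)=T^TT'+I=M^TM'=M^T(Y'T'+Z').$$

Using $M=YT+Z$, we obtain

$$Z^T(Z-Z')=-T^TY^T(Z-Z')-M^T(Y-Y')T'.$$

Now $Y^T(Z-Z')=-(Y-Y')^TZ'$ and $\|M\|\le1+\tau$. Adding the bounds for the components along $Y$ and $Z$ gives the constant $1+\tau+\tau(1+\tau)$. □

The next lemma is the usual random covering argument.

**Lemma 3.2** Let $\mathcal D\subset\mathcal V$ have measure at least $p>0$, and let $0<\eta\le1$. Suppose that $\mathcal C$ contains every point of $\mathcal V$ within spectral distance $\eta$ of $\mathcal D$. Then at most $1+p^{-1}nm\log(3/\eta)$ rotated copies of $\mathcal C$ cover $\mathcal V$.

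**Proof** Take $N$ independent uniform rotations $R_s$. The probability that the sets $R_s\mathcal D$ miss some point of a fixed $\eta$-net is at most $(3/\eta)^{nm}e^{-pN}$. This is less than one when $N>p^{-1}nm\log(3/\eta)$. □

**Lemma 3.3** For $0<t<1$,

$$\mu(\mathcal C_1(t))\ge\tfrac12(1-t^2)^{mr/2}(1+Cnt^2)^{-r/2}.$$

**Proof** The matrix $W=F^TPF$ has the matrix beta distribution [11, Section 3.3]. Its density on $0\prec W\prec I$ is proportional to $(\det W)^{-1/2}\det(I-W)^{(m-r-1)/2}$. The substitution $W\mapsto t^2I+(1-t^2)W$ and the arithmetic-geometric mean inequality give

$$\begin{aligned}\mu(\mathcal C_1(t))&=(1-t^2)^{mr/2}\,\mathbb E\det\big((1-t^2)I+t^2W^{-1}\big)^{-1/2}\\&\ge(1-t^2)^{mr/2}\,\mathbb E\big(1+t^2\operatorname{tr}W^{-1}/r\big)^{-r/2}.\end{aligned}$$

It remains to show that $\operatorname{tr}W^{-1}\le Cnr$ with probability at least $1/2$.

Realize $P$ as the projector onto the range of a Gaussian $n\times r$ matrix $G$, and put $G_0=F^TG$. Then $\operatorname{tr}W^{-1}\le\|G\|^2\|G_0^{-1}\|_F^2$. Let $g$ be an independent standard Gaussian vector in $R^r$. For any fixed $M$ we have $\mathbb E\|Mg\|^2=\|M\|_F^2$ and $\mathbb E\|Mg\|^4\le3\|M\|_F^4$. Hölder's inequality then gives $\mathbb E\|Mg\|^{1/2}\ge\gamma\|M\|_F^{1/2}$.

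The number $1/\|G_0^{-1}e_1\|$ is the distance from the first row of $G_0$ to the span of the others. By rotation invariance, $\|G_0^{-1}g\|$ is therefore distributed as $\|g\|/|\xi|$, with $\xi$ an independent standard normal variable. Hence $\mathbb E\|G_0^{-1}\|_F^{1/2}\le Cr^{1/4}$. Markov's inequality and (3.1) finish the proof. □

**Lemma 3.4** Let $\varepsilon=9^{-n}/4$. There is an absolute constant $C_0$ such that the set of $Y$ with $\|S^{-1}\|\le2/\varepsilon^2$ and $\|T\|\le C_0\sqrt{n/r}$ has measure at least $1/4$.

**Proof** We first find the law of $T$ by a computation of Hua's type (compare [12]). The manifold $\mathcal V$ is connected and $\det S$ is a nonzero analytic function on it, so $R=S^{-1}$ exists almost surely. Use $(R,T)$ as coordinates on the part of $R^{n\times m}$ where $S$ is invertible. Then

$$dY=|\det R|^{-2m-r}\,dR\,dT,\qquad Y^TY-I=S(I+TT^T-R-R^T)S^T.$$

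The measure $\mu$ is proportional to the level set measure $\delta(Y^TY-I)\,dY$. Congruence by $S$ has Jacobian $|\det S|^{m+1}$ on symmetric matrices. Thus on $\mathcal V$ we have $R=\frac12\Sigma+K$, where $\Sigma=I+TT^T$ and $K$ is skew, and $\mu$ is proportional to $|\det R|^{-(n-1)}dK\,dT$.

The substitution $K=\Sigma^{1/2}K'\Sigma^{1/2}$ has Jacobian $(\det\Sigma)^{(m-1)/2}$. Integrating over $K'$ shows that the density of $T$ is proportional to

$$\det(I+T^TT)^{-(m+2r-1)/2}.$$

By the Wishart integral, this is the density of $G_1(G_2^TG_2)^{-1/2}$, where $G_1$ and $G_2$ are independent Gaussian matrices of sizes $m\times r$ and $(2r-1)\times r$.

Each of the bounds $\|G_1\|\le C\sqrt n$ and $\sigma_{\min}(G_2)\ge\gamma\sqrt r$ holds with probability at least $3/4$. This follows from (3.1), together with the almost sure full rank of $G_2$ for the finitely many small values of $r$. So $\|T\|\le C_0\sqrt{n/r}$ with probability at least $1/2$.

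For a unit vector $v$ we have $v^TSv=\frac12\|(Y-E)v\|^2$. If $\sigma_{\min}(Y-E)\le\varepsilon$, some $v$ in a fixed $\varepsilon$-net of the unit sphere of $R^m$ satisfies $\|Yv-Ev\|\le3\varepsilon$. As $Yv$ is uniform on the sphere of $R^n$, this has probability at most

$$(3/\varepsilon)^m(3\varepsilon)^{n-1}\le9^n\varepsilon=1/4.$$

Outside this event, $\|S^{-1}\|\le2/\varepsilon^2$. □

**Theorem 3.5** Under Assumption 1,

$$\log N_L\le\frac{mr}{2(L^2-2)}+\frac r2\log\Big(1+\frac{Cn}{L^2}\Big)+C\log n. \tag{3.2}$$

In particular $\log N_L\le C(\kappa+\log n)$. If $L\ge Cn/r$, then $N_L\le Cn^3$. These bounds are attained by the algorithm of Section 2.

**Proof** For (3.2), use formula (2.3) with $\sigma=(L^2-1)^{-1/2}$. Put $\eta=1/(mr)$ and $t=\sigma+\eta\le0.83$. Since $\|P-P'\|\le\|Y-Y'\|$, Lemma 3.2 applies with $\mathcal D=\mathcal C_1(t)$ and $\mathcal C=\mathcal C_1(\sigma)$. We have

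$$-\tfrac12\log(1-t^2)\le-\tfrac12\log(1-\sigma^2)+3\eta\le\frac1{2(L^2-2)}+3\eta.$$

Also $t^2\le4/L^2+2\eta^2$ and $rn\eta^2\le1$. Lemmas 3.1 to 3.3 now give (3.2).

For the polynomial bound, let $\mathcal D$ be the set in Lemma 3.4 and let $\eta=\varepsilon^2/8$. If $Y\in\mathcal D$ and $\|Y'-Y\|\le\eta$, then $\|S'^{-1}\|\le4/\varepsilon^2$ and

$$\|T'-T\|=\|S'^{-1}(Y'-Y)^T(F+ET)\|\le\tfrac12(1+\|T\|).$$

Thus $Y'\in\mathcal C_2(\tau)$ with $\tau=1+2C_0\sqrt{n/r}$. Here $(1+\tau)^2\le Cn/r$ and $\log(3/\eta)\le Cn$, so Lemmas 3.1 and 3.2 give the claim. □

## 4 Lower bounds

Write $U\in SO(n)$ as $U=[Y,X]$ with $Y\in\mathcal V$. For $Q\in SO(r)$, write $UQ$ for $[Y,XQ]$. Expectations in $U$ refer to Haar probability measure. Put $\Xi_{ab}=e_ae_b^T-e_be_a^T$, and define

$$D_{ab}\varphi(U)=\frac{d}{dt}\varphi(Ue^{t\Xi_{ab}})\Big|_{t=0}.$$

Derivatives of Lipschitz functions are understood almost everywhere.

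**Lemma 4.1** There are a compact set $\mathcal S\subset SO(n)$, invariant under $SO(r)$ and of measure $p\ge1/(2N_L)$, and a map $\Phi:SO(n)\to R^{r\times r}$ such that $\Phi(\mathcal S)\subset SO(r)$, $\Phi(UQ)=\Phi(U)Q$, and

$$\|\Phi(U)-\Phi(U')\|_F^2\le(L+1)\big(L\|Y-Y'\|_F^2+\|X-X'\|_F^2\big). \tag{4.1}$$

**Proof** A formula satisfying (2.2) extends to the closure of its domain. One of the $N_L$ closed domains has measure at least $1/N_L$. On a closed subset with at least half that measure, $\det[Y,Z(Y)]$ is constant. After changing the sign of one column, we may assume that it equals one.

Let $\mathcal S$ be the preimage of this subset in $SO(n)$, and put $\Phi(U)=Z(Y)^TX$ on $\mathcal S$. There

$$\|\Phi(U)-\Phi(U')\|_F\le L\|Y-Y'\|_F+\|X-X'\|_F,$$

which gives (4.1) by the Cauchy–Schwarz inequality.

The right side of (4.1) is a squared Euclidean distance. By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space into another extends with the same constant. Let $\Phi_0$ be such an extension. The average of $\Phi_0(UQ)Q^T$ over $Q\in SO(r)$ has all the required properties. □

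The next lemma adapts the commutator proof of the lowest Landau level bound for a magnetic Laplacian. Put $q=\lfloor r/2\rfloor$ and $D_*=\sum_{j=1}^qD_{m+2j-1,m+2j}$.

**Lemma 4.2** If $\varphi:SO(n)\to\mathbb C$ is Lipschitz and $D_*\varphi=ik\varphi$ with $k\ge0$, then

$$mk\,\mathbb E|\varphi|^2\le\sum_{a\le m<b}\mathbb E|D_{ab}\varphi|^2.$$

**Proof** Left convolution commutes with every $D_{ab}$, so we may assume that $\varphi$ is smooth. The operators $D_{ab}$ are skew-adjoint, and $[D_{ab},D_{a,b+1}]=\pm D_{b,b+1}$ for $a\le m<b<n$. Hence

$$|\mathbb E\,\bar\varphi D_{b,b+1}\varphi|\le2\big(\mathbb E|D_{ab}\varphi|^2\,\mathbb E|D_{a,b+1}\varphi|^2\big)^{1/2}\le\mathbb E|D_{ab}\varphi|^2+\mathbb E|D_{a,b+1}\varphi|^2.$$

Sum over $a\le m$ and over $b=m+2j-1$ with $1\le j\le q$. □

**Theorem 4.3** Under Assumption 1, for every $0<\varepsilon<1$,

$$\log N_L\ge(1-2\varepsilon^2)\frac{m\lfloor r/2\rfloor}{(L+1)^2}-2r^2\log\frac3\varepsilon. \tag{4.2}$$

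**Proof** In $R^{r\times r}$, let $J=\sum_{j\le q}(e_{2j-1}e_{2j}^T-e_{2j}e_{2j-1}^T)$ and $I_0=-J^2$. Define

$$h=\frac{\langle I_0,\Phi\rangle+i\langle J,\Phi\rangle}{2q}.$$

Since $D_*\Phi=\Phi J$, we have $D_*h=ih$.

Along the direction $\sum_{a\le m<b}w_{ab}\Xi_{ab}$, both $Y$ and $X$ move with speed $\|w\|_F$. By (4.1), $\Phi$ moves with speed at most $(L+1)\|w\|_F$. As $\|I_0\|_F^2=\|J\|_F^2=2q$, it follows that

$$\sum_{a\le m<b}|D_{ab}h|^2\le(L+1)^2/q.$$

Put $\kappa_0=mq/(L+1)^2$. Lemma 4.2 applied to $h^k$ gives $\mathbb E|h|^{2k}\le(k/\kappa_0)\,\mathbb E|h|^{2k-2}$. Therefore $\mathbb E|h|^{2k}\le k!\,\kappa_0^{-k}$, and summing the exponential series gives

$$\mathbb E\exp\big((1-\varepsilon^2)\kappa_0|h|^2\big)\le\varepsilon^{-2}. \tag{4.3}$$

Conditionally on $U\in\mathcal S$, the matrix $\Phi(U)$ is uniform on $SO(r)$. By the net bound, the event that $U\in\mathcal S$ and $\|\Phi(U)-I\|\le\varepsilon$ has probability at least $p(\varepsilon/3)^{r^2}$. On this event the diagonal entries of $\Phi$ are at least $1-\varepsilon^2/2$, so $|h|^2\ge1-\varepsilon^2$. Thus (4.3) gives

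$$\frac1{2N_L}\le p\le(3/\varepsilon)^{r^2}\varepsilon^{-2}\exp\big(-(1-\varepsilon^2)^2\kappa_0\big).$$

Since $2\varepsilon^{-2}\le(3/\varepsilon)^{r^2}$, inequality (4.2) follows. □

This bound gives no information once $L$ exceeds the order $\sqrt{n/r}$. To go further we compare a rotation of two constraint normals with a rotation of two tangent vectors.

Let $\mathcal K\cong SO(4)$ act on the coordinates $1,2,n-1,n$. Let $g$ be uniform on the block diagonal group $SO(m)\times SO(r)$ and independent of $U$. Put $\mathcal K_g=g\mathcal Kg^T$ and $\Xi^g_{ab}=g\Xi_{ab}g^T$, and let $D^g_{ab}$ be the derivative along $\Xi^g_{ab}$. Let $d(U)$ be the Frobenius distance from $U$ to $\mathcal S$.

**Lemma 4.4** Let $m\ge3$. There is an absolute constant $\gamma_0>0$ with the following property. Put $\theta=\gamma_0\sqrt{mr}$ and $\varphi=e^{-\theta d}$, and let $\omega(U,g)$ be the oscillation of $\varphi$ on the coset $U\mathcal K_g$. Then

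$$\mathbb E\,\omega^8\le2^{-11}\,\mathbb E\varphi^8.$$

**Proof** At a point of differentiability, the derivative of $d$ along a skew matrix $\Xi$ is $\langle\Gamma,\Xi\rangle$, where $\Gamma$ is skew and $\|\Gamma\|_F\le1$. Thus $D^g_{ab}d=2(ge_a)^T\Gamma(ge_b)$.

A uniform unit vector $u\in R^k$ satisfies $\mathbb E(w^Tu)^8\le105\|w\|^8/k^4$. Minkowski's inequality extends this to $\mathbb E\|Mu\|^8\le105\|M\|_F^8/k^4$. Apply these bounds first to $ge_b$ given $ge_a$, and then to $ge_a$. We obtain

$$\mathbb E_g|D^g_{ab}d|^8\le C(mr)^{-4}$$

for $a\in\{1,2\}$ and $b\in\{n-1,n\}$. For $(a,b)=(1,2)$ we obtain $C(m(m-1))^{-4}$, which is also at most $C(mr)^{-4}$. For $(a,b)=(n-1,n)$ the derivative vanishes, because $d$ is invariant under $SO(r)$.

The group $SO(4)$ has dimension $6<8$. Morrey's inequality on this fixed connected group gives

$$\omega(U,g)^8\le C\int_{\mathcal K_g}\sum_{a<b}|D^g_{ab}\varphi(Uk)|^8\,dk,$$

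where $a,b\in\{1,2,n-1,n\}$. Average over $U$ and $g$, using the invariance of Haar measure and $D^g_{ab}\varphi=-\theta\varphi D^g_{ab}d$. The result is $\mathbb E\omega^8\le C\gamma_0^8\,\mathbb E\varphi^8$. Now choose $\gamma_0$ small. □

**Theorem 4.5** Under Assumption 1, if $L\le\gamma n/r$, then

$$\log N_L\ge\gamma\sqrt\kappa-8. \tag{4.4}$$

**Proof** For small $\gamma$ the hypothesis implies $m\ge3$. Put $\Lambda=L+1$, $\delta=1/(2\Lambda)$ and $\Theta=\Pi(2\Phi)$. By (4.1), $\Theta$ is $2\Lambda$-Lipschitz, and $\Theta(UQ)=\Theta(U)Q$. If $d(U)<\delta$, then $\Phi(U)$ is within $1/2$ of $SO(r)$, so $\Theta(U)\in SO(r)$.

We claim that

$$\theta\delta<2\qquad\text{or}\qquad p<8e^{-4\theta\delta}. \tag{4.5}$$

Either alternative gives $\log N_L\ge4\theta\delta-8$, and hence (4.4).

Suppose that both fail. Give the pairs $(U,g)$ the probability measure $\nu$ with density $\varphi(U)^8/\mathbb E\varphi^8$. Lemma 4.4 and the bound $\mathbb E\varphi^8\ge p$ yield

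$$\nu\{\omega>\varphi/2\}\le\frac{2^8\,\mathbb E\omega^8}{\mathbb E\varphi^8}\le\frac18,\qquad\nu\{d>\delta/2\}\le\frac{e^{-4\theta\delta}}p\le\frac18.$$

Call a pair good if it lies in neither event. Good pairs have $\nu$-measure at least $3/4$.

For a good pair, $\varphi\ge\varphi(U)/2$ throughout $U\mathcal K_g$. Hence $d\le\delta/2+(\log2)/\theta<\delta$ on this coset, and $\Theta$ maps the whole coset into $SO(r)$. The two loops

$$t\mapsto Ue^{t\Xi^g_{12}},\qquad t\mapsto Ue^{t\Xi^g_{n-1,n}},\qquad0\le t\le2\pi,$$

are homotopic in the coset, because their generators are conjugate in the connected group $\mathcal K_g$. By equivariance, $\Theta$ maps the second loop to a translate of a full rotation of one plane. That loop is not contractible in $SO(r)$. So the image of the first loop is not contractible either.

An open spectral ball of radius $2$ in $SO(r)$ is contractible, by the principal logarithm. The image of the first loop therefore has Frobenius length at least $4$. Consequently

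$$\frac1{2\pi}\int_0^{2\pi}\big(\varphi^8\|D^g_{12}\Theta\|_F^2\big)(Ue^{t\Xi^g_{12}})\,dt\ge2^{-8}(2/\pi)^2\varphi(U)^8$$

for every good pair. Averaging over all pairs and using the invariance of Haar measure, we get

$$\mathbb E\big[\varphi^8\|D^g_{12}\Theta\|_F^2\big]\ge\gamma_1\,\mathbb E\varphi^8,\qquad\gamma_1=\tfrac34\,2^{-8}(2/\pi)^2. \tag{4.6}$$

On the other hand, $\Theta$ has only $r^2$ entries, and each is $2\Lambda$-Lipschitz. The matrices $\Xi^g_{ab}/\sqrt2$ with $a<b\le m$ are orthonormal and, up to sign, identically distributed. So for almost every $U$,

$$\mathbb E_g\|D^g_{12}\Theta(U)\|_F^2\le\frac{16\Lambda^2r^2}{m(m-1)}.$$

Since $m\ge n/2$, this contradicts (4.6) when $L\le\gamma n/r$ with $\gamma$ small. This proves (4.5). □

**Corollary 4.6** Under Assumption 1 the following hold.

(a) If $L\le\gamma\sqrt{n/r}$, then $\gamma\kappa\le\log N_L\le C(\kappa+\log n)$.

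(b) Suppose that $L\to\infty$ and $\kappa/(r^2+\log n)\to\infty$, and that $r$ is even or $r\to\infty$. Then

$$\log N_L=(1+o(1))\frac{mr}{2L^2}.$$

(c) There is an absolute constant $a_0\ge1$ such that, for $a\ge a_0$, the number $L_a=\inf\{L\ge2:N_L\le n^a\}$ satisfies

$$\gamma\min\Big\{\frac nr,\frac{\sqrt{nr}}{a\log n}\Big\}\le L_a\le C\min\Big\{\frac nr,\sqrt{nr}\Big\}.$$

**Proof** (a) With $\varepsilon=1/2$, inequality (4.2) gives $\log N_L\ge\kappa/14-4r^2$. This is at least $\kappa/28$ when $L^2\le m/(112r)$. The upper bound is Theorem 3.5.

(b) For the lower bound, fix $\varepsilon$ in (4.2), divide by $\kappa$, pass to the limit, and then let $\varepsilon\to0$. For the upper bound, note that $m/L^2=\kappa/r\to\infty$. Hence the last two terms of (3.2) are $o(\kappa)$.

(c) For the upper bound, apply Theorem 3.5 with $L=Cn/r$ and with $L=\sqrt{mr}$. Conversely, if $N_L\le n^a$ and $L\le\gamma n/r$, then Theorem 4.5 gives $\sqrt{mr}/L\le Ca\log n$. □

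By (c), the hardest case for polynomially many formulas has $r$ near $n^{1/3}$, where the best constant is $n^{2/3}$ up to a logarithmic factor. By (a), any $2^m$ formulas with a common constant $L\ge2$ have $L\ge\gamma\min\{\sqrt r,\sqrt{n/r}\}$. This applies to the Householder factorization, with one formula for each sign pattern, whatever rule selects the signs.

We finally drop the requirement that a basis be used. A *storage scheme with $b$ bits* consists of two arbitrary deterministic maps. The first assigns one of $2^b$ labels to every pair $(Y,B)$, where $Y\in\mathcal V$ and $B$ is symmetric with $0\preceq B\preceq P$. Thus $B$ is a normalized projected Hessian. The second map receives only this label and a new point $Y'\in\mathcal V$, and returns $B'$ with $0\preceq B'\preceq P'$. We require

$$\|B'-B\|_F\le L\|Y'-Y\|_F+\varepsilon\sqrt r\qquad\text{for all }Y,B,Y'. \tag{4.7}$$

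This is a bounded deterioration condition with a rounding term. It is also a worst case form of the side information problem of WYNER and ZIV [13].

**Theorem 4.7** Let $2\le r\le m$, $L\ge5$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/4$ is a small absolute constant. The least $b$ for which (4.7) can hold satisfies

$$\gamma\Big(\frac{mr}{L^2}+r^2\log\frac1\varepsilon\Big)\le b\le C\Big(\frac{mr}{L^2}+r^2\log\frac1\varepsilon+\log n\Big).$$

**Proof** For the upper bound, put $\sigma=2\sqrt2/L$. Apply the construction of Theorem 3.5 with the constant $\sqrt{1+\sigma^{-2}}\ge2$. It covers $\mathcal V$ by at most $\exp(C(\kappa+\log n))$ sets $R_s\mathcal C_1(\sigma)$.

Choose such a set containing $Y$, and put $Z=\Pi(PR_sF/\sigma)$. Store $s$ together with a point $H$ of a fixed spectral $\varepsilon$-net of $\{0\preceq H\preceq I_r\}$ for which $\|H-Z^TBZ\|\le\varepsilon$. Given $Y'$, put $Z'=\Pi(P'R_sF/\sigma)$ and return $B'=Z'HZ'^T$. Then $0\preceq B'\preceq P'$ and

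$$\|Z-Z'\|_F\le\|P-P'\|_F/\sigma\le\sqrt2\,\|Y-Y'\|_F/\sigma.$$

Hence $\|B'-B\|_F\le2\|Z-Z'\|_F+\varepsilon\sqrt r$, which gives (4.7).

For the lower bound, first fix $Y'=Y$. The set $\{0\preceq H\preceq I_r\}$ is then covered by $2^b$ Frobenius balls of radius $\varepsilon\sqrt r$. A uniform point of the unit Frobenius ball of symmetric matrices has mean spectral norm at most $C/\sqrt r$. So the set contains at least half of the ball of radius $\gamma\sqrt r$ about $I/2$. Comparing volumes gives $2^b\ge\frac12(\gamma/\varepsilon)^{r(r+1)/2}$. Thus $b\ge\gamma r^2\log(1/\varepsilon)$ when $\varepsilon_0$ is small.

Next, for $U=[Y,X]$ let $B(U)$ be the projector onto the first $q$ columns of $X$. Choose $Q\in SO(r)$ exchanging the span of the first $q$ coordinates with the span of the next $q$. Then $\|B(U)-B(UQ)\|_F=\sqrt{2q}$ for every $U$.

Suppose that $(Y,B(U))$ and $(Y',B(U'))$ receive the same label. Compare $B(U)$ and $B(U')$ with the matrix returned at $Y'$. By (4.7),

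$$\|B(U)-B(U')\|_F\le L\|Y-Y'\|_F+2\varepsilon\sqrt r.$$

The map $B(\cdot)$ is 2-Lipschitz and $\|Y-Y'\|_F\le\|U-U'Q\|_F$, so

$$\sqrt{2q}\le\|B(U')-B(U)\|_F+\|B(U)-B(U'Q)\|_F\le(L+2)\|U-U'Q\|_F+2\varepsilon\sqrt r.$$

The closure $\mathcal A$ of some label class has measure at least $2^{-b}$. Since $2q\ge2r/3$, its distance from $\mathcal AQ$ is at least $\rho=0.3\sqrt r/(L+2)$.

A function $u$ on $SO(n)$ that is 1-Lipschitz in the Frobenius norm satisfies $\Pr(u\ge\mathbb Eu+t)\le e^{-(n-2)t^2/24}$ for $t\ge0$ [14, Theorem 5.17]. Apply this to the distance from $\mathcal A$ and to its negative. We obtain

$$2^{-2b}\le\Pr(\mathcal A)\Pr(\mathcal AQ)\le e^{-(n-2)\rho^2/48}.$$

Hence $b\ge\gamma mr/L^2$. Averaging the two lower bounds completes the proof. □

In particular, a scheme that keeps only $O(r^2)$ bits, the size of a reduced Hessian at fixed precision, must have $L$ at least of order $\sqrt{n/r}$. Bounded $L$ requires order $nr$ bits, and at fixed accuracy that many suffice in place of the $n\times n$ matrix of [1].

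All these bounds are worst case over pairs of Jacobians. They do not assert that the iterates of a particular method encounter such pairs. One gap also remains for $N_L$: when $L$ lies between the orders $\sqrt{n/r}$ and $n/r$, we have located $\log N_L$ only between $\gamma\sqrt\kappa-C$ and $C(\kappa+\log n)$.

## References

[1] QIAN C, FU J, ZHU D. Projected quasi-Newton algorithm with nonmonotone trust region for equality constrained optimization problems[J]. J Shanghai Teachers Univ (Nat Sci), 2002, 31(1): 24-30.

[2] COLEMAN T F, CONN A R. On the local convergence of a quasi-Newton method for the nonlinear programming problem[J]. SIAM J Numer Anal, 1984, 21: 755-769.

[3] NOCEDAL J, OVERTON M L. Projected Hessian updating algorithms for nonlinearly constrained optimization[J]. SIAM J Numer Anal, 1985, 22: 821-850.

[4] COLEMAN T F, SORENSEN D C. A note on the computation of an orthonormal basis for the null space of a matrix[J]. Math Prog, 1984, 29: 234-242.

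[5] GILL P E, MURRAY W, SAUNDERS M A, STEWART G W, WRIGHT M H. Properties of a representation of a basis for the null space[J]. Math Prog, 1985, 33: 172-186.

[6] BYRD R H, SCHNABEL R B. Continuity of the null space basis and constrained optimization[J]. Math Prog, 1986, 35: 32-41.

[7] GROMOV M, MILMAN V D. A topological application of the isoperimetric inequality[J]. Amer J Math, 1983, 105: 843-854.

[8] SUN X, BISCHOF C. A basis-kernel representation of orthogonal matrices[J]. SIAM J Matrix Anal Appl, 1995, 16: 1184-1196.

[9] MACÍAS-VIRGÓS E, PEREIRA-SÁEZ M J, TANRÉ D. Cayley transform on Stiefel manifolds[J]. J Geom Phys, 2018, 123: 53-60.

[10] DAVIDSON K R, SZAREK S J. Local operator theory, random matrices and Banach spaces[M]//Handbook of the Geometry of Banach Spaces, Vol I. Amsterdam: North-Holland, 2001: 317-366.

[11] MUIRHEAD R J. Aspects of Multivariate Statistical Theory[M]. New York: Wiley, 1982.

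[12] NERETIN Y A. Hua-type integrals over unitary groups and over projective limits of unitary groups[J]. Duke Math J, 2002, 114: 239-266.

[13] WYNER A D, ZIV J. The rate-distortion function for source coding with side information at the decoder[J]. IEEE Trans Inform Theory, 1976, 22: 1-10.

[14] MECKES E S. The Random Matrix Theory of the Classical Compact Groups[M]. Cambridge: Cambridge University Press, 2019.
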